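# Cascaded Principal Projection for Online Multi-Label Learning with Near-Optimal Regret and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online label space dimension reduction, where a learner with $d$ features and $K$ labels competes for $T$ rounds with the best linear predictor of rank $M$. Such a predictor has about $M(d+K)$ parameters. Known methods that compete with it at rate $\sqrt T$ store either a full $d\times K$ matrix or a number of vectors polynomial in $T$. We propose cascaded principal projection (CPP), which needs only $O(M(d+K)\log T)$ memory and time per round. On every stream fixed in advance, its expected regret under the squared error, against predictors of spectral norm at most $B$, is $\tilde O(B\sqrt{MT})$. If one of these predictors is perfect, its expected total error is $O(B^2M\log(d+K))$. We assume no eigengap, no conditioning of the features and no convergence of the learned subspace. The algorithm extends to smooth, strongly convex losses and to cost-sensitive criteria. Lower bounds show that its regret and its memory are both nearly optimal.

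## 1 Introduction

In multi-label classification (MLC), an instance with $d$ features is tagged with a subset of $K$ labels. Both numbers are often too large for a $d\times K$ weight matrix to be affordable. Label space dimension reduction (LSDR) responds by predicting a short code of $M$ numbers and decoding it into $K$ scores [7, 16, 18]. When examples arrive as a stream, one would like to learn such a model with resources comparable to its size, and to predict nearly as well as the best model in hindsight.

Chu, Huang and Lin [8] approached this goal with dynamic principal projection (DPP), which couples online principal component analysis (PCA) of the labels with online ridge regression. Their work leaves three difficulties.

1. DPP chooses its code space from the labels alone. Choosing it jointly with the regressor, as the batch algorithm CPLST [7] does, is posed there as future work.
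2. Its regret bound is sublinear only under a convergence assumption on the learned subspace.
3. Every move of the subspace invalidates the regressor. The exact remedy for this *basis drifting* stores a $d\times K$ matrix, the cheaper remedy has no guarantee, and both store a $d\times d$ matrix.

Buzaglo, Garber, Hazan and Shamir [4] recently showed that online PCA can be solved in linear memory. This does not settle the supervised problem, because the regression weights must still be kept valid for a moving subspace.

In this work we resolve all three difficulties. Section 2 states the problem and discusses earlier work. Section 3 first merges the encoder and the regressor into a single subspace. This removes basis drifting and gives a predictor of rank at most $M$, but it shrinks the predictions and leads to regret of order $T^{2/3}$. We then remove the shrinkage by a cascade in which each level eliminates a constant fraction of the remaining regret. The resulting algorithm, CPP, matches the guarantee of gradient descent on the full weight matrix up to logarithmic factors, with a code of expected dimension at most $3M$. To our knowledge, it is the first algorithm for online reduced-rank regression with $\sqrt T$-type regret and memory nearly linear in the model size.

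Section 4 generalizes CPP to cost-sensitive learning, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries and Related Work

In round $t=1,\dots,T$, where $T\ge2$, the learner receives $x_t\in\mathbb R^d$, outputs a score vector $s_t\in\mathbb R^K$, and then observes the label vector $y_t$. We scale the data so that $\|x_t\|,\|y_t\|\le1$. The stream is arbitrary, but it is fixed before the learner draws its random numbers. As in [4], arithmetic is exact and memory is counted in real numbers. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

An LSDR model consists of an encoding matrix $P\in\mathbb R^{M\times K}$ with orthonormal rows and a regressor $W\in\mathbb R^{d\times M}$, where $M\le K$. For $H=WP$,

$$\|H^\top x-y\|^2=\underbrace{\|W^\top x-Py\|^2}_{\text{prediction error}}+\underbrace{\|(I-P^\top P)y\|^2}_{\text{reconstruction error}}. \tag{1}$$

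The right-hand side is the online error function of [8], and it bounds the Hamming loss [16]. Our comparator class is

$$\mathcal H_B=\{H\in\mathbb R^{d\times K}:\ \operatorname{rank}H\le M,\ \|H\|\le B\}.$$

Every member can be written as $WP$ with $\|W\|\le B$. The regret is $\sum_t\|s_t-y_t\|^2-L^*$, where $L^*=\min_{H\in\mathcal H_B}\sum_t\|H^\top x_t-y_t\|^2$.

Minimizing both terms of (1) together is reduced-rank regression [10]. It underlies CPLST and related batch methods [7, 12, 18]. The benchmark of [8] is instead principal label space transformation (PLST) [16], which minimizes the second term first. The two benchmarks can differ by $\Omega(T)$. For $d=M=1$, $x_t=1$, $y_t=(0.8(-1)^t,\,0.6)$ and even $T$, PLST keeps the unpredictable label and has error $T$. Keeping the other label gives error $0.64\,T$.

Gradient descent on the full matrix $H$ has regret $O(B\sqrt{ML^*}+B^2M)$ when suitably tuned [6], but it stores $dK$ numbers. The classical algorithms for online PCA [13] and their faster variants [5] also work with a full matrix. The linear-memory algorithm of [4] is Oja's rule [14] with a random step size. We use its step-size law and two inequalities from its analysis. For independent samples, Gen-Oja [3] computes a leading generalized eigenvector in linear memory, with guarantees that depend on an eigengap and on the conditioning of the covariance.

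Our cascade has the architecture of online gradient boosting [2], in which each learner is trained at the predictions of its predecessors. With $J$ learners, the regret of that method contains a term of order $T/J$, which is unavoidable for black-box boosting of linear-loss learners [2]. It therefore needs about $\sqrt T$ learners to reach regret $\sqrt T$. We obtain a term that decays exponentially in $J$.

Three other ideas have influenced the construction. Stacking low-memory learners to reduce regret is used for expert advice in [15]. Moving toward a rank-$M$ solution of a quadratic model is the basis of block Frank–Wolfe [1], an offline method whose linear rate requires strong convexity in $H$, and hence well-conditioned features. Fitting one subspace to stacked features and labels is familiar from total least squares [9].

## 3 Cascaded Principal Projection

In this section we treat the squared error. We begin with a subspace tracker, show how one tracker can learn $P$ and $W$ together, and then combine logarithmically many trackers. A *frame* is a matrix with $M$ orthonormal columns. Table 1 lists the notation.

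**Table 1.** Common notation

| notation | meaning |
|---|---|
| $n=K+d+M$ | dimension of the joint space |
| $\Gamma=\ln(en/M)\ln(eT)$ | logarithmic factor in the bounds |
| $V=(V_y;V_x;V_0)$ | frame in $\mathbb R^n$, with blocks of $K$, $d$ and $M$ rows |
| $Q$ | frame in $\mathbb R^K$ |
| $g,\ a$ | vectors that a tracker should keep and avoid |
| $r^j_t$ | prediction of level $j$ in round $t$ |

### 3.1 Online Subspace Tracking

Consider a game in $\mathbb R^m$, where $M\le m\le n$. In each round the learner holds a frame $V$, receives a pair $(g,a)$ with $\|g\|^2,\|a\|^2\le N$, and pays

$$\mathcal E(V;g,a)=\|(I-VV^\top)g\|^2+\|V^\top a\|^2 .$$

Thus its subspace should contain $g$ and be orthogonal to $a$.

The *tracker* with accuracy $\varepsilon\in(0,1]$ starts from a uniformly random frame. It sets $\eta=\varepsilon/(30\ln(e/\varepsilon))$, draws $U$ once, uniformly from $(\eta,1)$, and puts $\mu=\eta/U$ and $\nu=\mu/(1+\mu)$. On receiving $(g,a)$, it replaces $V$ with an orthonormal basis of the column space of

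$$\Big(I-\frac{\nu}{N}aa^\top\Big)\Big(I-\frac{\nu}{N}gg^\top\Big)^{-1}V. \tag{2}$$

Each factor is a rank-one modification of the identity. Applying one factor changes the Gram matrix of the columns by rank one, so orthonormality can be restored in $O(mM)$ operations.

**Lemma 1.** *For every fixed sequence of pairs and every frame $V^*$, the frames $V_t$ of the tracker satisfy*

$$\mathbb E\sum_t\mathcal E(V_t;g_t,a_t)\le(1+\varepsilon)\sum_t\mathcal E(V^*;g_t,a_t)+N\Lambda(\varepsilon),\qquad \Lambda(\varepsilon)=\frac{45M\ln(en/M)\ln(e/\varepsilon)}{\varepsilon}.$$

The lemma adapts the analysis of [4] to a two-sided loss and to a multiplicative bound. We need the multiplicative form to obtain the optimal dependence on $B$ and $M$. The pairs must not depend on the tracker's own random numbers, so a tracker cannot be trained on its own residuals.

### 3.2 Joint Minimization of Prediction and Reconstruction Errors

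We now store the decoder and the regressor as two blocks of one frame $V$ in $\mathbb R^n$. Given a scale $R>0$, a feature vector $x$ and an earlier prediction $r\in\mathbb R^K$, define

$$\operatorname{fit}(V;r,x)=r+V_y\big(R\,V_x^\top x-V_y^\top r\big). \tag{3}$$

This expression depends only on the column space of $V$, so there is no basis to correct when the subspace moves. The next lemma turns regression into the game of Section 3.1.

**Lemma 2.** *For a target $z\in\mathbb R^K$, let $u=r-z$, $g=(u;0;0)$ and $a=(z;-Rx;0)$. Let $\theta=R^2/(R^2+B^2)$.*

1. *Every frame $V$ satisfies $\|\operatorname{fit}(V;r,x)-z\|^2\le\mathcal E(V;g,a)$.*
2. *For every $H=WP\in\mathcal H_B$ there is a frame $V^*$, independent of $r$, $z$ and $x$, such that*

$$\mathcal E(V^*;g,a)=\|u\|^2-\theta\|Pu\|^2+\theta\|W^\top x-Pz\|^2 .$$

Taking $r=0$ and $z=y_t$ gives our first algorithm, *joint principal projection* (JPP). It runs one tracker with $N=1+R^2$ and predicts $s_t=R\,V_yV_x^\top x_t$. Like CPLST, it uses a linear predictor of rank at most $M$ that is learned from both features and labels.

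**Theorem 3.** *Let $B\ge1$ and $T\ge B^2M\Gamma$. With $\varepsilon=(B^2M\Gamma/T)^{1/3}$ and $R=B/\sqrt\varepsilon$, JPP has expected regret $O\big((B^2M\Gamma)^{1/3}T^{2/3}\big)$. It uses $O(M(d+K))$ memory and time per round.*

The exponent $2/3$ comes from shrinkage. Each column of $V$ divides its unit length between the label block and the feature block, so $V^*$ earns only a fraction $\theta$ of the improvement that $H$ makes over predicting zero. Increasing $R$ brings $\theta$ closer to one, but it also increases $N$.

### 3.3 Removing the Shrinkage with a Cascade

We keep $R=B$, so that $\theta=1/2$, and repeat the step. Repeating (3) alone is not enough. Lemma 2 compares $r$ with $H^\top x$ only inside the code space of $H$, and it says nothing about the error that $r$ makes outside that space.

We therefore pair the *fit* step with a *prune* step. The prune step maps $r$ to $QQ^\top r$, where the frame $Q$ is held by a second tracker in $\mathbb R^K$. With $u=r-y$,

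$$\|QQ^\top r-y\|^2=\mathcal E(Q;y,u). \tag{4}$$

Pruning has no feature block, so its comparator $Q^*=P^\top$ suffers no shrinkage.

Suppose that we fit with probability $2/3$ and prune with probability $1/3$. By Lemma 2 and (1), the two comparators pay on average

$$\frac23\Big(\|u\|^2-\frac12\|Pu\|^2+\frac12\|W^\top x-Py\|^2\Big)+\frac13\Big(\|(I-P^\top P)y\|^2+\|Pu\|^2\Big)=\frac23\|u\|^2+\frac13\|H^\top x-y\|^2. \tag{5}$$

This identity is the key to the algorithm. The terms $\|Pu\|^2$ cancel, the fit step supplies the prediction error of $H$, and the prune step supplies its reconstruction error. Up to the tracking error, one such level reduces the regret of *any* sequence of earlier predictions by one third.

CPP stacks $J=\lceil6\ln T\rceil$ levels. It starts from $r^0_t=0$, and level $j$ transforms $r^{j-1}_t$ into $r^j_t$, rescaling it to the unit ball when necessary. The trackers of a level see only the stream and the predictions of lower levels, so Lemma 1 applies to them. The full procedure is Algorithm 1 in Section 4 with $\kappa=\alpha_t=1$.

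**Theorem 4.** *Let $B\ge1$ and $\xi\in(0,1]$. CPP uses $O(M(d+K)\log T)$ memory and time per round, and on every stream*

$$\mathbb E\sum_{t=1}^T\|s_t-y_t\|^2\le(1+\xi)L^*+O\!\left(\frac{B^2M\ln(en/M)\ln(e/\xi)}{\xi}\right).$$

*In particular, let $L$ be known with $\max\{1,L^*\}\le L\le T$, as is always the case for $L=T$. Then $\xi=\min\{1,B\sqrt{M\Gamma/L}\}$ gives expected regret*

$$O\big(B\sqrt{ML\,\Gamma}+B^2M\Gamma\big).$$

*Moreover, $s_t$ lies in a subspace that is fixed before $x_t$ arrives and has expected dimension at most $3M$.*

When $L^*=0$, the choice $\xi=1$ bounds the expected total error independently of $T$. The theorem also yields a one-pass estimator for reduced-rank regression whose rate involves no eigengap or condition number.

**Corollary 5.** *Suppose that the examples are independent copies of $(x,y)$. Run CPP with $L=T$, and let $\hat f$ be its prediction function in a uniformly random round. Then*

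$$\mathbb E\|\hat f(x)-y\|^2\le\min_{H\in\mathcal H_B}\mathbb E\|H^\top x-y\|^2+O\big(B\sqrt{M\Gamma/T}+B^2M\Gamma/T\big).$$

**Table 2.** Memory and regret, for $B\ge1$ and $T\ge B^2M\Gamma$

| algorithm | memory | benchmark | regret |
|---|---|---|---|
| DPP, basis correction [8] | $O(d^2+dK)$ | PLST | $o(T)$ if the subspace converges |
| DPP, basis transform [8] | $O(d^2+M(d+K))$ | – | no guarantee |
| gradient descent [6] | $O(dK)$ | $\mathcal H_B$ | $O(B\sqrt{MT})$ |
| JPP | $O(M(d+K))$ | $\mathcal H_B$ | $\tilde O((B^2M)^{1/3}T^{2/3})$ |
| CPP | $O(M(d+K)\log T)$ | $\mathcal H_B$ | $\tilde O(B\sqrt{MT})$ |

## 4 Generalization to Cost-Sensitive Learning

Applications may weigh examples and labels unequally. We therefore let round $t$ reveal a differentiable loss $\ell_t:\mathbb R^K\to[0,\infty)$ together with a weight $\alpha_t\in(0,1]$. For a known $\kappa\ge1$ and all $s,v\in\mathbb R^K$, we require

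$$\alpha_t\|v\|^2\le\ell_t(s+v)-\ell_t(s)-\nabla\ell_t(s)^\top v\le\kappa\alpha_t\|v\|^2,\qquad\|\nabla\ell_t(0)\|\le2\alpha_t. \tag{6}$$

The squared error has $\kappa=\alpha_t=1$. A label-weighted error $\sum_k\delta_t^{(k)}(s[k]-y_t[k])^2$ satisfies (6) if its weights lie in $[\alpha_t,\kappa\alpha_t]$ and $\|y_t\|\le1/\kappa$. Condition (6) concerns only the scores. As a function of $H$, the cumulative loss may be arbitrarily ill-conditioned.

Each level now replaces $\ell_t$ with a squared error around a pseudo-label and moves a fraction $1/\kappa$ of the way. Write $\operatorname{clip}(s)=s/\max\{1,\|s\|\}$.

> **Algorithm 1. Cascaded principal projection**
>
> **Parameters:** $M,B,\kappa,\xi,T$. Set $J=\lceil6\kappa\ln T\rceil$, $\varepsilon=\xi/(6\kappa)$, $N=(\kappa+1)^2+B^2$ and $R=B$.
>
> For each $j\le J$, start independent trackers $V^j$ in $\mathbb R^n$ and $Q^j$ in $\mathbb R^K$ with parameters $(N,\varepsilon)$. In round $t$:
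>
> 1. Independently mark each level *fit* with probability $2/3$, and *prune* otherwise.
> 2. Receive $x_t$ and set $r^0_t=0$. For $j=1,\dots,J$, write $r=r_t^{j-1}$. Let $p$ be $\operatorname{fit}(V^j;r,x_t)$ or $Q^j(Q^j)^\top r$ according to the mark, and set $r^j_t=\operatorname{clip}\big(r+(p-r)/\kappa\big)$.
> 3. Predict $s_t=r^J_t$, and receive $\ell_t$ and $\alpha_t$.
> 4. For every $j$, regardless of its mark, let $u=\nabla\ell_t(r^{j-1}_t)/(2\alpha_t)$ and $z=r_t^{j-1}-u$.
>    - Update $V^j$ with $g=\sqrt{\alpha_t}\,(u;0;0)$ and $a=\sqrt{\alpha_t}\,(z;-Bx_t;0)$.
>    - Update $Q^j$ with $g=\sqrt{\alpha_t}\,z$ and $a=\sqrt{\alpha_t}\,u$.

**Theorem 6.** *Let $B>0$ and $\xi\in(0,1]$. For every fixed stream satisfying (6) and every $H\in\mathcal H_B$,*

$$\mathbb E\sum_t\ell_t(s_t)\le(1+\xi)\sum_t\ell_t(H^\top x_t)+6N\Lambda\!\Big(\frac{\xi}{6\kappa}\Big)+1 .$$

*The additive term is $O\big(\kappa(\kappa^2+B^2)M\ln(en/M)\ln(e\kappa/\xi)/\xi\big)$. The algorithm stores $O(\kappa M(d+K)\log T)$ numbers. Each round takes as many operations, plus $J$ gradient evaluations.*

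We next apply the theorem to example-based MLC criteria. For the rest of this section, labels are unscaled vectors $y_t\in\{+1,-1\}^K$, and $c(y,\hat y)$ is a cost with $c(y,y)=0$.

The label weights of [8], which follow [11], depend on the learner's own prediction. We use their worst case instead, which depends only on the stream. Let $\delta^{(k)}(y)$ be the largest change in $c(y,\hat y)$ that flipping $\hat y[k]$ can cause, over all $\hat y$. Put $C_t=\operatorname{diag}\big(\sqrt{\delta^{(1)}(y_t)},\dots,\sqrt{\delta^{(K)}(y_t)}\big)$.

**Corollary 7.** *Let $A=(S+B^2)M\ln(en/M)\ln(e/\xi)/\xi$, with $S$ as specified below. In each case there is an algorithm with $O(M(d+K)\log T)$ memory and time per round that has the stated guarantee.*

1. *If $\sum_k\delta^{(k)}(y_t)\le S$ for all $t$, then*
$$\mathbb E\sum_tc(y_t,\hat y_t)\le(1+\xi)\min_{H\in\mathcal H_B}\sum_t\|H^\top x_t-C_ty_t\|^2+O(A).$$
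2. *Let $v_t\in\{0,1\}^K$ indicate the positive labels, and suppose that their number satisfies $1\le|v_t|\le S$. For the F1 loss and the accuracy (Jaccard) loss,*
$$\mathbb E\sum_tc(y_t,\hat y_t)\le4(1+\xi)\min_{H\in\mathcal H_B}\sum_t\frac{\|H^\top x_t-v_t\|^2}{|v_t|}+O(A).$$

In the first part, $S=1$ for both the Hamming loss and the normalized rank loss. As in [8], the cost is controlled through a squared surrogate.

## 5 Lower Bounds

We now examine how much room Theorem 4 leaves. Throughout this section, $M\le\min\{d,K\}$ and the loss is the squared error. The first bound, proved by the usual random-sign argument, applies even to learners with unlimited memory.

**Proposition 8.** *Let $L$ be a multiple of $M$ with $B^2M\le L\le\min\{d,T\}$. Every learner has expected regret at least $B\sqrt{ML}$ on some stream with $L^*\le L$.*

Hence, when $B^2M\Gamma\le L\le\min\{d,T\}$, the regret in Theorem 4 is optimal up to a factor $O(\sqrt\Gamma)$. The second bound shows that memory proportional to the model size is necessary.

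**Proposition 9.** *There is an absolute constant $B_0$ with the following property. Suppose that a learner keeps at most $M\max\{d,K\}/3-1$ bits between rounds, with free access to the round number and to a random string. Then its expected total error is at least $MT/(2d)$ on some stream that a member of $\mathcal H_{B_0}$ predicts perfectly.*

On the same streams, CPP has expected total error $O(M\ln(en/M))$ for every $T$. Its memory exceeds the threshold of Proposition 9 by a factor $O(\log T)$, apart from the difference between counting bits and counting real numbers.

## 6 Conclusion

We showed that the best rank-$M$ multi-label predictor can be matched online, at a nearly optimal rate, with memory and time nearly proportional to its size. One subspace represents the encoder and the regressor together, which removes basis drifting. A cascade of fit and prune steps then removes the shrinkage of that representation geometrically fast.

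Several questions remain. With a code of dimension at most $M$ in every round, we proved only $T^{2/3}$ regret, and we do not know whether $\sqrt T$ is attainable in the same memory. Our guarantees hold in expectation and for streams fixed in advance, so they do not cover label weights that react to the learner's predictions. It would also be useful to treat the logistic loss and missing labels, for which $\kappa$ is large or infinite.

## Appendix A. Proof of Lemmas and Theorems

### A.1 Proof of Lemma 1

We use two results of [4]. The first is their Lemma 9, applied to the gain matrices $I-D_i$.

**Fact A** [4, Lemma 9]. *Let $D_1,\dots,D_l$ be real symmetric matrices with $0\preceq D_i\preceq I$. For $\mu>0$ and $\nu=\mu/(1+\mu)$, put*

$$F(\mu)=(I-\nu D_l)\cdots(I-\nu D_1),\qquad \phi(\mu)=-\frac{\ln\|F(\mu)\|}{\mu}\ge0 .$$

*Then for every $w>0$,*

$$w\int_w^\infty\frac{\phi(\mu)}{\mu^2}\,d\mu\le\lambda_{\min}\Big(\sum_iD_i\Big).$$

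**Fact B** [4, Section 5.2]. *Let $A$ be an invertible real $m\times m$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_m$, and let $V$ be a uniformly random frame. Then*

$$\mathbb E\,\tfrac12\ln\det(V^\top A^\top AV)\ge\sum_{i\le M}\ln\sigma_i-\tfrac32M\ln(em/M).$$

By rescaling the pairs, we may assume $N=1$.

*Passing to the exterior power.* For an $m\times M$ matrix $Y$, let $\omega(Y)\in\bigwedge^M\mathbb R^m$ be the wedge product of its columns. Let $\wedge A$ be the $M$-th compound of a square matrix $A$. Recall that

$$\langle\omega(Y),\omega(Y')\rangle=\det(Y^\top Y'),\qquad(\wedge A)\,\omega(Y)=\omega(AY),\qquad\|\wedge A\|=\sigma_1\cdots\sigma_M .$$

For a nonzero $v\in\mathbb R^m$, take an orthonormal basis that begins with $v/\|v\|$. Let $D_v$ multiply a basis wedge by $\|v\|^2$ if it contains the first basis vector, and by $0$ otherwise. Put $D_v=0$ when $v=0$. Then $0\preceq D_v\preceq\|v\|^2I$, and $\wedge(I+\tau vv^\top)=I+\tau D_v$ for every real $\tau$. For a frame $V$, this gives

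$$1+\tau\langle\omega(V),D_v\,\omega(V)\rangle=\det\big(I+\tau V^\top vv^\top V\big)=1+\tau\|V^\top v\|^2 .$$

Define $D_t^+=\|g_t\|^2I-D_{g_t}$ and $D_t^-=D_{a_t}$. Both lie between $0$ and $I$, and

$$\mathcal E(V;g_t,a_t)=\langle\omega(V),(D_t^++D_t^-)\,\omega(V)\rangle. \tag{7}$$

Since $(I-\nu gg^\top)^{-1}=I+\nu gg^\top/(1-\nu\|g\|^2)$, we also have

$$I-\nu D_t^+=(1-\nu\|g_t\|^2)\,\wedge\!\big((I-\nu g_tg_t^\top)^{-1}\big),\qquad I-\nu D_t^-=\wedge(I-\nu a_ta_t^\top).$$

Write $\omega_t=\omega(V_t)$. By (2), $\omega_{t+1}$ is, up to sign, the normalization of $(I-\nu D_t^-)(I-\nu D_t^+)\omega_t$.

Let $F$ and $\phi$ be as in Fact A for the sequence $D_1^+,D_1^-,\dots,D_T^+,D_T^-$. Then $F(\mu)$ is a positive multiple of the compound of an invertible matrix. Put $E^*=\sum_t\mathcal E(V^*;g_t,a_t)$. By (7), the smallest eigenvalue in Fact A is at most $E^*$.

*One round.* Let $\omega'=(I-\nu D_t^+)\omega_t$ and $\omega''=(I-\nu D_t^-)\omega'$. Put $\beta=\|(D_t^+)^{1/2}\omega_t\|$ and $\gamma=\|(D_t^-)^{1/2}\omega'\|$. Whenever $0\preceq D\preceq I$, we have $(I-\nu D)^2\preceq I-\nu(2-\nu)D$. Applying this twice,

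$$\nu(2-\nu)(\beta^2+\gamma^2)\le1-\|\omega''\|^2\le-2\ln\|\omega''\| .$$

Next, $\omega_t=\omega'+\nu D_t^+\omega_t$ implies $\|(D_t^-)^{1/2}\omega_t\|\le\gamma+\nu\beta$. By (7),

$$\mathcal E(V_t;g_t,a_t)\le\beta^2+(\gamma+\nu\beta)^2\le(1+\nu)^2(\beta^2+\gamma^2)\le\frac{2(1+2\mu)^2}{2+\mu}\cdot\frac{-\ln\|\omega''\|}{\mu}.$$

Since $\mu\le1$, the first factor on the right is at most $1+5\mu$. The logarithms add up over $t$ to $\ln\|F(\mu)\omega_1\|$. Averaging over the initial frame with Fact B gives

$$\mathbb E\Big[\sum_t\mathcal E(V_t;g_t,a_t)\,\Big|\,\mu\Big]\le(1+5\mu)\Big(\phi(\mu)+\frac{\Lambda_0}{\mu}\Big),\qquad\Lambda_0=\tfrac32M\ln(en/M). \tag{8}$$

*Averaging over the step.* The density of $\mu$ on $(\eta,1)$ is $\eta/((1-\eta)\mu^2)$. Fact A and $\phi\ge0$ give $\int_w^1\phi(\mu)\mu^{-2}\,d\mu\le E^*/w$ for every $w\in(0,1]$. Writing $\mu=\eta+\int_\eta^\mu dw$ and exchanging the integrals,

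$$\int_\eta^1\frac{\phi(\mu)}{\mu}\,d\mu\le E^*+\int_\eta^1\frac{E^*}{w}\,dw=E^*\ln(e/\eta).$$

As $\eta\le1/30$, it follows that

$$\mathbb E[(1+5\mu)\phi(\mu)]\le\frac{1+5\eta\ln(e/\eta)}{1-\eta}\,E^*\le\big(1+6\eta\ln(e/\eta)\big)E^* .$$

With $\lambda=\ln(e/\varepsilon)\ge1$, we have $\ln(e/\eta)=\lambda+\ln30+\ln\lambda\le5\lambda$. Hence $6\eta\ln(e/\eta)\le\varepsilon$.

Finally, $\mathbb E[(1+5\mu)/\mu]=(1+\eta)/(2\eta)+5\le1/\eta$, and $\Lambda_0/\eta=\Lambda(\varepsilon)$. Substituting into (8) proves the lemma. ∎

### A.2 Proof of Lemma 2

Since $g+a=(r;-Rx;0)$, equation (3) reads $\operatorname{fit}(V;r,x)=r-V_yV^\top(g+a)$. Therefore $\operatorname{fit}(V;r,x)-z$ is the label block of

$$g-VV^\top(g+a)=(I-VV^\top)g-VV^\top a .$$

The two terms on the right are orthogonal, so this vector has squared norm $\mathcal E(V;g,a)$. This proves the first part.

For the second part, use the last $M$ coordinates to give all columns the same shrinkage:

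$$V^*=\sqrt\theta\,\Big(P^\top;\ \ W/R;\ \ (B^2I-W^\top W)^{1/2}/R\Big).$$

The square root exists because $\|W\|\le B$, and $(V^*)^\top V^*=\theta(1+B^2/R^2)I=I$. Moreover, $(V^*)^\top g=\sqrt\theta\,Pu$ and $(V^*)^\top a=\sqrt\theta\,(Pz-W^\top x)$. Substituting these into $\mathcal E$ gives the claim. ∎

### A.3 Proof of Theorem 3

Let $H$ attain $L^*$. With $r=0$ and $z=y_t$, Lemma 2 and (1) give

$$\mathcal E(V^*;g_t,a_t)=(1-\theta)\|y_t\|^2+\theta\|H^\top x_t-y_t\|^2 .$$

We have $1-\theta\le\varepsilon$. Also $L^*\le T$, because $0\in\mathcal H_B$. The sum over $t$ is therefore at most $\min\{T,\ L^*+\varepsilon T\}$.

By Lemmas 1 and 2, the expected regret is at most $2\varepsilon T+(1+B^2/\varepsilon)\Lambda(\varepsilon)$. Since $\varepsilon\ge1/T$ and $B\ge1$, this is $O(\varepsilon T+B^2M\Gamma/\varepsilon^2)$. The chosen $\varepsilon$ balances the two terms. ∎

### A.4 Proof of Theorem 6

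We first record four consequences of (6), omitting the index $t$.

**Lemma 10.** *Let $\|r\|\le1$, $u=\nabla\ell(r)/(2\alpha)$ and $z=r-u$. For every $p\in\mathbb R^K$:*

1. *$\ell(p)\ge\ell(r)+\alpha(\|p-z\|^2-\|u\|^2)$;*
2. *$\ell(r+(p-r)/\kappa)\le\ell(r)+\frac\alpha\kappa(\|p-z\|^2-\|u\|^2)$;*
3. *$\alpha\|u\|^2\le\kappa\,\ell(r)$, $\ \|z\|\le\kappa$ and $\|u\|\le\kappa+1$;*
4. *$\ell(\operatorname{clip}(p))\le\ell(p)$.*

*Proof.* We have $\alpha(\|p-z\|^2-\|u\|^2)=\nabla\ell(r)^\top(p-r)+\alpha\|p-r\|^2$. Parts 1 and 2 are thus the lower and upper bounds of (6), with $v=p-r$ and $v=(p-r)/\kappa$ respectively.

Taking $p=z$ in part 2 and using $\ell\ge0$ gives the first claim of part 3. The function $\psi(s)=\ell(s)/(2\alpha)-\|s\|^2/2$ is convex and $(\kappa-1)$-smooth, and $\|\nabla\psi(0)\|\le1$. Since $z=-\nabla\psi(r)$, we get $\|z\|\le\kappa$, and then $\|u\|\le\kappa+1$.

For a unit vector $v$ and $\tau\ge1$, strong convexity gives $v^\top\nabla\ell(\tau v)\ge v^\top\nabla\ell(0)+2\alpha\tau\ge0$. So $\ell$ is nondecreasing along every ray outside the unit ball, which proves part 4. ∎

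Fix $H=WP\in\mathcal H_B$. Write $L_H=\sum_t\ell_t(H^\top x_t)$, $L_j=\sum_t\ell_t(r^j_t)$ and $\Lambda=\Lambda(\varepsilon)$.

*One level.* Fix $j$, and condition on all random choices of the levels below $j$, including their marks in all rounds. No level uses information from a higher level. Hence the entire sequence $r_t^{j-1}$ is now fixed, and so are the vectors $u_t,z_t$ formed at level $j$. By Lemma 10(3), all vectors given to the two trackers have squared norm at most $N$. Lemma 1 therefore applies to both.

Let $p_t$ be the vector chosen at level $j$, and put $Z=\sum_t\alpha_t\|u_t\|^2$. By Lemma 2(1) and (4), $\alpha_t\|p_t-z_t\|^2$ is at most the loss of the tracker selected by the mark. The mark is independent of both trackers of the level.

Compare the fit tracker with the frame $V^*$ of Lemma 2(2), and the prune tracker with $P^\top$. Identity (5), with $z_t$ in place of $y$, yields

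$$\mathbb E\sum_t\alpha_t\|p_t-z_t\|^2\le(1+\varepsilon)\Big(\frac23Z+\frac13\sum_t\alpha_t\|H^\top x_t-z_t\|^2\Big)+N\Lambda .$$

By Lemma 10(1), the sum on the right is at most $Z+L_H-L_{j-1}$. Parts 2 and 4 of Lemma 10 then give

$$\mathbb E L_j\le L_{j-1}+\frac1\kappa\Big(\varepsilon Z+\frac{1+\varepsilon}{3}(L_H-L_{j-1})+N\Lambda\Big).$$

Use $Z\le\kappa L_{j-1}$ from Lemma 10(3), and remove the conditioning. With

$$\rho=1+\varepsilon-3\kappa\varepsilon,\qquad\bar L=\frac{(1+\varepsilon)L_H+3N\Lambda}{\rho},$$

we obtain

$$\mathbb EL_j-\bar L\le\Big(1-\frac{\rho}{3\kappa}\Big)\big(\mathbb EL_{j-1}-\bar L\big). \tag{9}$$

*All levels.* Since $\varepsilon=\xi/(6\kappa)$, we have $1/2\le\rho\le1$ and $(1+\varepsilon)/\rho=1+3\kappa\varepsilon/\rho\le1+\xi$. Hence

$$L_H\le\bar L\le(1+\xi)L_H+6N\Lambda .$$

At $r=0$, condition (6) gives $\|u\|\le1$, so Lemma 10(1) implies $\ell_t(0)\le\ell_t(H^\top x_t)+1$. Thus $L_0-\bar L\le T$. Iterating (9),

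$$\mathbb EL_J-\bar L\le e^{-J/(6\kappa)}\,T\le1,$$

which is the stated bound.

Each level stores two frames, two step sizes and one prediction. It is evaluated and updated in $O(nM)$ operations with one gradient evaluation, and $n\le2K+d$. This gives the resource bounds. ∎

### A.5 Proof of Theorem 4 and Corollary 5

Apply Theorem 6 with $\ell_t(s)=\|s-y_t\|^2$ and $\kappa=\alpha_t=1$. Then $N=4+B^2=O(B^2)$, which gives the first bound.

The tuned $\xi$ is at least $T^{-1/2}$, so the regret is at most $\xi L+O(B^2M\Gamma/\xi)$. If $\xi<1$, both terms are $O(B\sqrt{ML\Gamma})$. If $\xi=1$, then $L\le B^2M\Gamma$, and both terms are $O(B^2M\Gamma)$.

For the code dimension, note that $\kappa=1$. A prune level outputs a vector in the column space of $Q^j$. A fit level outputs a vector in the span of $r_t^{j-1}$ and the columns of $V_y^j$.

Scan the levels downward from $J$, stopping at the first prune mark or at level $1$. The prediction lies in a space spanned by $M$ vectors from each scanned level, and these vectors are known before $x_t$ arrives. The number of scanned levels is dominated by a geometric variable of mean $3$. This proves Theorem 4.

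For Corollary 5, the prediction function of round $t$ is independent of $(x_t,y_t)$. The expected risk of $\hat f$ is therefore $\frac1T\mathbb E\sum_t\|s_t-y_t\|^2$. Apply Theorem 4 conditionally on the sample, and use $\mathbb EL^*\le T\min_H\mathbb E\|H^\top x-y\|^2$. Storing $\hat f$ takes one copy of the state. ∎

### A.6 Proof of Corollary 7

In both parts we run CPP with $\kappa=1$ and norm bound $B/\sqrt S$.

For the first part, use $\ell_t(s)=\|s-C_ty_t/\sqrt S\|^2$ and predict $\hat y_t=\operatorname{sign}(s_t)$. The target has norm at most one. Correcting the wrong labels one at a time shows that $c(y_t,\hat y_t)$ is at most the sum of $\delta^{(k)}(y_t)$ over those labels. Each wrong label contributes at least $\delta^{(k)}(y_t)/S$ to $\ell_t(s_t)$. Hence $c(y_t,\hat y_t)\le S\,\ell_t(s_t)$.

For the second part, use $\ell_t(s)=\|s-v_t/\sqrt S\|^2/|v_t|$ with $\alpha_t=1/|v_t|$. Predict the labels whose score exceeds $1/(2\sqrt S)$. Both costs equal the number of wrong labels divided by a quantity that is at least $|v_t|$. Each wrong label contributes at least $1/(4S|v_t|)$ to $\ell_t(s_t)$. Hence $c(y_t,\hat y_t)\le4S\,\ell_t(s_t)$.

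In each case, apply Theorem 6 with the comparator $H/\sqrt S$, and note that $SN=4S+B^2$. ∎

### A.7 Proof of Proposition 8

Let $\mathbf 1_i$ denote the $i$-th standard basis vector. For $t\le L$, set $x_t=\mathbf 1_t$ and $y_t=\sigma_t\mathbf 1_{k(t)}$. Here the $\sigma_t$ are independent uniform signs, and $k(t)$ takes each value in $\{1,\dots,M\}$ exactly $L/M$ times. All later examples are zero. Since $\sigma_t$ is independent of $s_t$, every learner has expected total error at least $L$.

Let $\tau=B\sqrt{M/L}\le1$. Let $H$ have the entry $\sigma_t\tau$ in position $(t,k(t))$ for $t\le L$, and zeros elsewhere. Its $M$ nonzero columns have disjoint supports and norm $B$, so $H\in\mathcal H_B$. Its total error is $L(1-\tau)^2\le L-B\sqrt{ML}$. Some fixed choice of the signs therefore gives the claimed regret. ∎

### A.8 Proof of Proposition 9

Let $m=\max\{d,K\}$. For a suitable absolute constant $B_0$, at least half of all $m\times M$ sign matrices have norm at most $B_0\sqrt m$ [17, Theorem 4.4.5]. Draw $\Sigma$ uniformly from these matrices. Its entropy is at least $mM-1$ bits.

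If $m=d$, let $H$ be $\Sigma/\sqrt d$ padded with zero columns, and draw each $x_t$ uniformly from $\mathbf 1_1,\dots,\mathbf 1_d$. Otherwise, let $H$ be $\Sigma^\top/\sqrt K$ padded with zero rows, and draw each $x_t$ uniformly from $\mathbf 1_1,\dots,\mathbf 1_M$. The draws are independent. In both cases $H\in\mathcal H_{B_0}$, and $y_t=H^\top x_t$ has norm at most one.

Fix a round. Let $\bar\Sigma$ be the conditional mean of $\Sigma$ given the random string and the $b$ bits that the learner holds before that round. The conditional entropy of $\Sigma$ is at least $mM-1-b$. By Pinsker's inequality, a sign with mean $q$ has entropy at most $1-q^2/(2\ln2)$. Subadditivity of entropy then gives

$$\mathbb E\|\bar\Sigma\|_F^2\le2\ln2\,(b+1)\le mM/2 .$$

Every estimate of $\Sigma$ formed from this information thus has expected squared Frobenius error at least $mM/2$.

The learner's answers to all possible values of $x_t$, multiplied by $\sqrt m$, form such an estimate. Since $x_t$ is independent of $\Sigma$ and of the learner's state, the expected error in the round is at least $M/(2d)$ in the first case. In the second case it is at least $1/2\ge M/(2d)$. Summing over the rounds and fixing a worst stream completes the proof. ∎
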